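# Tight Regret Bounds for Multi-Agent Bandits over Heterogeneous Action Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central learner runs a $K$-armed bandit through $M$ remote agents. Its requests cross erasure channels of different quality and are never acknowledged, and each agent keeps playing the last arm it received. Hanna, Karakas, Yang and Fragouli gave an algorithm for this model whose regret overhead due to erasures grows as $\log^2T$. We give an algorithm whose overhead is bounded independently of the horizon $T$. We then determine the minimax regret up to universal constant factors, for all $K$, $M$, $T$ and all erasure probabilities. The main tool is a test that certifies an arm as suboptimal without first ensuring that the request for it was delivered.

## 1. INTRODUCTION

Bandit algorithms are often run by a controller that does not pull the arms itself. It sends commands to simple devices, such as drones or medical micro-robots, and watches the outcomes through external sensors. If commands can be lost and the devices cannot reply, the controller does not know which arm produced a given reward.

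Hanna et al. [1] studied this problem for $M$ agents with erasure probabilities $\epsilon_1,\dots,\epsilon_M$. Their algorithm, BatchSP2, repeats a request to agent $m$ for $\alpha_m=\lceil 4\log T/\log(1/\epsilon_m)\rceil-1$ extra rounds before trusting the rewards. With $\Delta_a$ the gap of arm $a$ and $L=\log(4KMT)$, their main theorem bounds the regret by a constant times

$$\sum_{a:\Delta_a>0}\left(\frac{L}{\Delta_a}+\frac{M\log(MT)}{\sum_m(\alpha_m+L/\Delta_a)^{-1}}\right)+\log(MT)\Big(1+\sum_m\alpha_m\Big).\tag{1}$$

We ask how much of this cost the channels actually force. Our answer uses the mean delivery times $d_m=1/(1-\epsilon_m)$, their median $d$, and

$$H(x)=\frac{M}{\sum_m(d_m+x)^{-1}},\qquad D=\sum_m\min\{d_m,T\}.$$

We prove the following.

- **A gap-dependent bound** of order $\sum_a\Delta_aH(L/\Delta_a^2)+D$. This is at most of order $\sum_aL/\Delta_a+d\sum_a\Delta_a+\sum_md_m$, so no logarithm multiplies any delivery time.
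- **The minimax regret**, which up to universal constants equals
$$\sup_{0<\gamma\le1}\gamma\min\{MT,\,KH(\gamma^{-2})\}\;+\;D\;+\;M\min\{T,\ \log^*M-\log^*(M/K)\}.$$
- **A limit on the value of feedback.** The lower bound holds even if the learner sees which arms are played. Acknowledgments therefore improve the minimax regret by at most a constant factor.

**Related Work.** For one agent, [2] proves the bound $O(\sum_a\log T/\Delta_a+K\log T/(1-\epsilon))$ and a lower bound $\Omega(K/(1-\epsilon))$. Karakas et al. [3] extend the lower bound to learners with erasure feedback, match it up to logarithmic factors, and leave the multi-agent case with feedback for future work. The same group has a journal article on erasure channels [4]. Its text was not available to us, so our comparisons refer to [1]–[3]. Best-arm identification over unreliable action channels is studied in [5], [6].

Several of our ingredients come from earlier work:

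- The harmonic mean $H$, and the use of the faster half of the agents, come from the scheduling analysis of [1].
- Our first algorithm is a form of successive elimination [7] with a reference arm, as in [8].
- Varying the confidence with the scale to avoid a logarithm is in the spirit of [9].
- The tower-type screening schedule, and the need for $\log^*$ rounds of adaptivity, were found for pure exploration by Agarwal et al. [10]; see also [11].
- Our quick estimate inverts the channel linearly, as [6] does for memoryless channels.
- Our lower bound combines the change of measure of [12] with the count of delivered requests in [3].

**Paper Organization.** Section 2 gives the model and Section 3 the algorithms. Section 4 states the results, and Section 5 compares them with earlier bounds. Section 6 concludes. Complete proofs are in the appendices.

## 2. PROBLEM FORMULATION

### 2.1 Multi-armed Bandits

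There are $K\ge2$ arms. Each play of arm $a$ gives an independent reward in $[0,1]$ from a fixed distribution with unknown mean $\mu_a$. We fix an optimal arm $a^*$ and write $\Delta_a=\mu_{a^*}-\mu_a$.

### 2.2 Multi-Agent Multi-Armed Bandits with Action Erasures

In each round $t\le T$, the learner sends an arm $a_t^{(m)}$ to each agent $m\in[M]$. The request is erased with probability $\epsilon_m\in[0,1)$, independently of everything else. The agent plays the last arm it received, denoted $\tilde a_t^{(m)}$. Until its first reception it plays a fixed, uniformly random arm. The learner observes the $M$ rewards and nothing else.

**Observation.** The learner knows $T$ and the $\epsilon_m$, from which [1] also computes the $\alpha_m$. The algorithm of [1] can also be run with only upper bounds on the $\epsilon_m$. Remark 1 treats that case.

**Design Objective.** We minimize $R_T=\mathbb E\sum_{m,t}\Delta_{\tilde a_t^{(m)}}$. The minimax regret $R_T^*$ is the infimum over policies of the supremum of $R_T$ over reward distributions.

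**Notation.** Logarithms are to base 2, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most 1. The symbols $O$, $\lesssim$ and $\asymp$ hide only universal constants. We order the agents so that $d_1\le\dots\le d_M$, and set

$$d=d_{\lceil M/2\rceil},\qquad \Psi=\sup_{0<\gamma\le1}\gamma\min\{MT,KH(\gamma^{-2})\},\qquad \Gamma=\log^*M-\log^*(M/K).$$

The function $H$ is continuous and strictly increasing. For $\theta\ge1$, the definitions give

$$x+1\le H(x)\le2(d+x),\qquad H(\theta x)\le\theta H(x),\qquad M\min\{d,T\}\le2D.\tag{2}$$

## 3. PROPOSED ALGORITHMS

We present DropElim for the gap-dependent bound and DropScreen for the minimax bound. Two examples explain their design.

**Example 1.** Take one agent and noiseless rewards in $\{0,1\}$. Suppose we send $a$ for $10d$ rounds and see only zeros. We cannot discard $a$, because every request may have been erased. Making that possibility negligible costs order $d\log T$ rounds.

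Suppose instead that we see ones followed by zeros while only $a$ is being sent. Then $a$ was delivered and is suboptimal. We can provoke such a drop by sending a good arm just before $a$. Each attempt costs $O(d)$ rounds, and a failed attempt only postpones the elimination.

**Example 2.** Let $d_m=m^2$. Then $H(x)\asymp M\sqrt x$ for $1\le x\le M^2$, so $\gamma H(\gamma^{-2})\asymp M$ at every scale $\gamma\in[1/M,1]$. Paying this amount per arm at each dyadic scale loses a factor $\log M$. To avoid the loss, the agents that are not exploring need an arm better than the current precision alone would guarantee.

### 3.1 Measurements

A *slot* is a pair (agent, round). The algorithms run in *stages*, and all requests of a stage are fixed when it begins. Slots that are not otherwise needed carry a designated *filler* arm.

Fix an arm $a$, a reference arm $b$ and a precision $\gamma\in(0,1]$. Put $w=\gamma^{-2}$, $q=\lceil100w\rceil$ and $\beta=2^{-23}$. A *piece of size $n$* sends $b$ to one agent for $2n$ rounds (the $b$-run) and then $a$ for $2n$ rounds (the $a$-run). Only agents with $d_m\le d$ run pieces.

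A **probe** returns two averages $X^-,X^+$ and has a *strength* $v\ge1$. If $w\le d$, it is one piece of size $\lceil100(d_m+w)\rceil$ on an agent $m$. Let $\ell=\lfloor\beta d_m/4\rfloor$.

- *Type I* ($w\le d$, $\ell\le q$). $X^-$ and $X^+$ average the last $q$ rewards of the $b$-run and of the $a$-run, respectively. The strength is 1.
- *Type II* ($w\le d$, $\ell>q$). $X^-$ and $X^+$ average the first $\ell$ and the last $\ell$ rewards **of the $a$-run**. The strength is $\ell/q$.
- *Type III* ($w>d$). The probe has $\lceil q/n\rceil$ pieces of size $n=\lceil100d\ln(ew/d)\rceil$, possibly on different agents. $X^-$ and $X^+$ average the last $n$ rewards of all $b$-runs and of all $a$-runs, respectively. The strength is 1.

A **test of strength $s\ge1$** is a group of probes of total strength at least $s$. A **measurement of $a$ against $b$** consists of $r$ such tests. To aggregate a quantity over a measurement, take its strength-weighted median within each test and then the median across tests. A measurement returns:

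- an *estimate* $\hat\mu_a$, the aggregate of $X^+$;
- a *certified value* $Y_a$, the aggregate of $X^+\mathbf 1\{X^+>X^-+2\gamma\}$;
- a *drop*, reported when the aggregate of $X^--X^+$ exceeds $2\gamma$.

Tests run on pools of fast agents. The **pool** $P(x)$ is the shortest prefix of $[M]$ that carries at least half of $\sum_m(d_m+x)^{-1}$. Its largest delivery time is denoted $\delta(x)$.

### 3.2 Elimination by Drops

Let $B_j=2^jH(L)$, define $w_j$ by $H(Lw_j)=B_j$, and put $\gamma_j=w_j^{-1/2}$. A *level-$j$ test* has precision $\gamma_j$ and strength $L$, and runs on $P(Lw_j)$.

> **Select$(A,i,r)$**
> 1. Draw $c$ uniformly from $A$.
> 2. In one stage of level-$i$ tests, measure each $a\in A$ against $c$ with $r$ tests to get $Y_a$. Also measure $c$ against itself with $r|A|$ tests to get $\hat\mu_c$.
> 3. If $\max_aY_a\ge\hat\mu_c+2\gamma_i$, return a maximizer. Otherwise return $c$.

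> **Algorithm 1: DropElim**
>
> Set $A_0=[K]$ and draw $f_0$ uniformly from $[K]$. In batch $j=0,1,\dots$, with filler $f_j$:
> 1. $b_j\leftarrow\text{Select}(A_j,j,1)$.
> 2. $f_{j+1}\leftarrow\text{Select}(A_j,\lfloor j/2\rfloor,j+1)$.
> 3. Measure each $a\in A_j\setminus\{b_j\}$ against $b_j$ with one level-$j$ test. Remove the arms that report a drop, leaving $A_{j+1}$.

### 3.3 Screening

When few arms remain, many agents together can estimate them in much less than $d$ rounds. Fix an integer $r\ge1$ and let $n=\lceil d/r\rceil$. A *reading* sends $a$ for $n+1$ rounds to an agent $m\le\lceil M/2\rceil$. If $U$ and $V$ are the first and last rewards, it returns

$$Z=\frac{V-\epsilon_m^nU}{1-\epsilon_m^n}.$$

A **quick estimate** with parameter $r$ and precision $2^{-j}$ is the average of $100r^34^j$ readings.

Write $H_i=H(4^i)$, $P_i=P(4^i)$ and $\delta_i=\delta(4^i)$. Let $J$ be the least $i\ge0$ with $KH_i\ge MT$. Set

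$$\Lambda=\lceil\log K\rceil,\qquad\lambda=\log(2+K/M),\qquad\pi(i,j)=\max\{0,\,i-\lfloor(j-i)/2\rfloor\}.$$

Epoch $j$ uses the sequences

$$r_0=\min\Big\{\Lambda,\max\big\{1,\lfloor(M/(8^jK))^{1/4}\rfloor\big\}\Big\},\qquad r_{t+1}=\min\{\Lambda,2^{r_t}\},$$
$$K_0=K,\qquad K_{t+1}=2\lceil K/r_{t+1}^6\rceil.$$

Let $S$ be the least $t\ge0$ with $r_{t+1}=\Lambda$.

> **Algorithm 2: DropScreen**
>
> Initially all arms are alive and the leader $b_0$ is arbitrary. In epoch $j=0,\dots,J$, the leader $b_j$ is both the filler and the reference arm. Tests have strength 1 except in step 1.
> 1. **Purge**, only if $\delta_0\ge(J+1)^7$. Measure each alive arm with one test of strength $J+1$ and precision $(J+1)^{-3}$ on $P((J+1)^7)$. Arms that report a drop are no longer alive.
> 2. **Filter.** Let $F$ be the set of alive arms. For $i=0,\dots,j$, measure each arm of $F$ with $j-i+1$ tests of precision $2^{-i}$ on $P_{\pi(i,j)}$, and delete from $F$ those that report a drop.
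> 3. **Screen.** Start a list with the arms of $F$. For $t=0,\dots,S$, estimate each listed arm at precision $2^{-j}$ and keep the best $K_{t+1}$ (all, if there are fewer). Use quick estimates with parameter $r_t$ if $8^jr_t^4K_t\le M$, and $r_t$ tests on $P_j$ otherwise.
> 4. **Final.** Draw $8\Lambda^6$ arms independently and uniformly from $[K]$. The finalists are the drawn arms that lie in $F$, the listed arms, and $b_j$. Measure each with $\Lambda$ tests of precision $2^{-j}/\lambda$ on $P_j$. Let $b_{j+1}$ have the largest estimate.
>
> After epoch $J$, send $b_{J+1}$ to all agents.

Both algorithms stop after round $T$.

## 4. REGRET ANALYSIS

We first state three lemmas on the reliability and duration of a stage. They are proved in Appendix A. Their probabilities are conditional on everything that happened before the stage.

**Lemma 1.** *Consider a measurement of $a$ against $b$ with $r$ tests of strength $s$ and precision $\gamma$.*

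*(i) With probability at least $1-2^{-10r}$ it is* **accurate**, *meaning that all of the following hold:*

- *$|\hat\mu_a-\mu_a|\le\gamma$;*
- *it reports a drop if $\mu_b-\mu_a>4\gamma$, and no drop if $\mu_a\ge\mu_b$;*
- *$Y_a\ge\mu_a-\gamma$ if $\mu_a-\mu_b>4\gamma$.*

*(ii) With probability at least $1-2^{-4rs}$ it is* **sound**, *meaning that $Y_a\le\mu_a+\gamma$ and that it reports no drop if $a$ is optimal.*

**Lemma 2.** *For all $x,y>0$,*

$$\delta(x)\le d,\qquad\delta(x)+x\le2H(x),\qquad H(y)\le2H(x)\big(1+y/\delta(x)\big).\tag{3}$$

*If $x\le sw$, then $N$ tests of strength $s$ and precision $w^{-1/2}$ can be scheduled on $P(x)$ in*

$$O\Big(\frac NM\cdot\frac{sw}{x}H(x)+\min\{\delta(x)+w,\ d\log(2+w/d)\}\Big)$$

*rounds. Each test occupies at least $sw$ and at most $O(\delta(x)+sw)$ slots.*

**Lemma 3.** *A quick estimate with parameter $r$ and precision $2^{-j}$ is within $2^{-j}$ of $\mu_a$ with probability at least $1-2^{-10r}$. If $8^jr^4N\le M$, then $N$ of them take $O(d/r+1)$ rounds and occupy $O(2^{-j}Md/r)$ slots.*

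**Theorem 1.** *DropElim satisfies*

$$R_T\ \lesssim\ \sum_{a:\Delta_a>0}\Delta_aH\!\left(\frac L{\Delta_a^2}\right)+D\ \lesssim\ \sum_{a:\Delta_a>0}\frac L{\Delta_a}+d\sum_a\Delta_a+\sum_md_m .$$

*Proof Sketch of Theorem 1.* Soundness protects $a^*$ with high probability. Once the precision is fine enough, a suboptimal arm survives each batch with probability at most $1/4$, while the budget per arm only doubles. The reference and filler arms have expected gap at most twice the average gap of the set they are selected from. Their cost can therefore be charged to the arms of that set. See Appendix B.1.

**Remark 1.** If only upper bounds on the $\epsilon_m$ are known, define the $d_m$ from those bounds. A variant of DropElim then has regret $O(L\sum_{a:\Delta_a>0}\Delta_aH(\Delta_a^{-2})+D)$, as shown in Appendix B.1.

**Theorem 2.** *DropScreen satisfies $R_T\lesssim\Psi+D+M\min\{T,\Gamma\}$ on every instance.*

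*Proof Sketch of Theorem 2.* If many arms are nearly optimal, the random draws supply a good finalist. If few are, $a^*$ survives the screening. There are few finalists, so they can be compared at a finer precision, which removes the loss in Example 2. Repeated filtering is affordable because it moves to faster pools as $j$ grows. When even the first pool is slow, the purge removes clearly bad arms permanently. See Appendix B.2.

**Theorem 3.** *Let $0<\Delta\le1/4$. In instance $\nu_a$, arm $a$ is Bernoulli$(1/2+\Delta)$ and all other arms are Bernoulli$(1/2)$. Every policy, even one that observes the erasures and the played arms, satisfies*

$$\frac1K\sum_aR_T(\nu_a)\ \gtrsim\ \Delta\big(\min\{MT,KH(\Delta^{-2})\}+D\big).$$

*For $\Delta=1/4$, this average is also $\gtrsim M\min\{T,\Gamma\}$.*

*Proof Sketch of Theorem 3.* Slow agents visit few arms, and fast agents collect limited information per round. For the last claim, the number of plays of the best arm can typically grow by only about one exponentiation per round. See Appendix B.3.

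Taking $\Delta=\gamma/4$ and using the monotonicity of $H$ gives the characterization.

**Corollary 1.** *For all $K\ge2$, $M,T\ge1$ and $\epsilon_1,\dots,\epsilon_M\in[0,1)$, with or without erasure feedback,*

$$R_T^*\asymp\Psi+D+M\min\{T,\Gamma\}.$$

The term $\Psi$ is the cost of searching at the hardest gap scale. The term $D$ is the cost of moving each agent off the first arm it plays. The last term is the cost of choosing $M$ arms at once, and it is present even on perfect channels.

## 5. COMPARISON WITH EARLIER BOUNDS

**Gap-dependent regret.** By (2), $\Delta_aH(L/\Delta_a^2)\le M/\sum_m(d_m+L/\Delta_a)^{-1}$. Theorem 1 therefore gives (1) with the factors $\log(MT)$ deleted and with $\alpha_m$ replaced by $d_m$. For $\epsilon_m\ge1/2$ and $T\ge2$ we have $\alpha_m\asymp d_m\log T$, so two logarithms are saved on the erasure terms. When $\alpha_m=0$, (1) should be read with an additive term $M$, which Theorem 3 shows is necessary.

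**Identical channels.** Here $H(x)=d+x$, and Corollary 1 becomes

$$R_T^*\asymp\min\Big\{MT,\ \sqrt{KMT}+\frac{K+M}{1-\epsilon}+M\Gamma\Big\}.$$

For one agent this is $\min\{T,\sqrt{KT}+K/(1-\epsilon)\}$, which closes the logarithmic gap left in [2], [3].

**Heterogeneous channels.** Take $d_m=m^2$, $K=M^2$ and $T=M^3$. Corollary 1 gives $R_T^*\asymp M^3$. The worst-case bound of [1, Theorem 2] is at least of order $MT\Delta_\star$, where its parameter $\Delta_\star$ satisfies $MT\Delta_\star\gtrsim KH(1/\Delta_\star)$. That bound is $\Omega(M^{10/3})$ here, so the improvement can be polynomial.

## 6. CONCLUSION

A learner need not ensure delivery before discarding an arm, because a fall in the rewards can certify both delivery and suboptimality. This gives an erasure overhead bounded independently of the horizon and, with screening, the minimax regret for every set of channels.

The two upper bounds use different algorithms, and their constants are large. We do not claim that Theorem 1 is optimal on every instance, and we leave open whether these rates are achievable with unknown erasure probabilities.

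## APPENDIX A. MEASUREMENTS AND SCHEDULING

### A.1 Proof of Lemma 1

For each probe, let $E$ be the event that one of its runs has no reception in its first half. For Type II, also include in $E$ the event of a reception in the first $\ell$ rounds of the $a$-run.

Since $\epsilon_m^n\le e^{-n/d_m}$, Types I and II have $\mathbb P(E)\le2e^{-100}+\beta/4$. Type III has $n\le q$ and at most $2q/n\le3w/d$ pieces, so $\mathbb P(E)\le6(w/d)(ew/d)^{-100}$. Thus $\mathbb P(E)\le\beta/2$ in all cases. These events are independent across probes, because probes use disjoint slots.

Now condition on all erasures of the stage. The played arms are then determined, and the rewards are independent. Let $m^\pm$ be the conditional means of $X^\pm$. Let $W$ be the event that $|X^--m^-|>\gamma$ or $|X^+-m^+|>\gamma$. Each average has at least $vq$ terms, so Hoeffding's inequality bounds the conditional probability of $W$ by $4e^{-200v}\le\beta^v/2$.

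Using auxiliary randomness, enlarge each $W$ to have conditional probability exactly $\beta^v/2$. The enlarged events are independent of each other and of the erasures.

Outside $E\cup W$, an event of probability at most $\beta$, we have

$$|X^--\mu_b|\le\gamma\quad\text{and}\quad|X^+-\mu_a|\le\gamma.\tag{4}$$

This implies

$$X^+\mathbf 1\{X^+>X^-+2\gamma\}\le\mu_a+\gamma,\qquad\text{and}\quad X^--X^+\le2\gamma\ \text{ if $a$ is optimal}.\tag{5}$$

For Type II, (5) holds outside $W$ *whatever the erasures are*. During the $a$-run, the agent plays one fixed arm until it receives $a$, and plays $a$ from then on. Hence $m^+$ lies between $m^-$ and $\mu_a$. Outside $W$, this gives both parts of (5):

- If $X^+>X^-+2\gamma$, then $m^+>m^-$, so $\mu_a\ge m^+\ge X^+-\gamma$.
- If $a$ is optimal, then $m^-\le m^+$, so $X^--X^+\le2\gamma$.

Failures of (4) are thus contained in independent events of probability at most $\beta$. Failures of (5) are contained in independent events of probability at most $\beta^v$.

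Consider a test of total strength $\sigma\ge s$, which has at most $\sigma$ probes. By Markov's inequality, events of the first kind cover at least half its strength with probability at most $2\beta=2^{-22}$. For the second kind, a union bound over subsets of probes gives $2^\sigma\beta^{\sigma/2}\le2^{-10s}$. The probabilities that this happens in at least half of the $r$ tests are at most $2^r2^{-11r}=2^{-10r}$ and $2^r2^{-5rs}\le2^{-4rs}$, respectively.

A median lies in any interval that holds more than half of the weight. Hence (4) yields (i) and (5) yields (ii). ∎

### A.2 Proof of Lemma 2

Let $P(x)=\{1,\dots,k\}$. The terms $(d_m+x)^{-1}$ are nonincreasing, so $k\le\lceil M/2\rceil$ and $\delta(x)\le d$. By minimality of $k$,

$$\sum_{m\ge k}(d_m+x)^{-1}\ge\frac M{2H(x)}.$$

The left side is at most $M/(\delta(x)+x)$, which gives the second inequality of (3). The third follows because $d_m+y\le(d_m+x)(1+y/\delta(x))$ for $m\ge k$.

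For the schedule, put

$$\rho=\sum_{m\le k}(d_m+sw)^{-1}\ge\frac x{sw}\cdot\frac M{2H(x)}.$$

A probe of strength $v$ occupies between $vw$ and $O(vw)$ slots.

*Case $w\le d$.* A probe on agent $m$ has $v\asymp(d_m+w)/w$. In $\tau\ge4\lceil100(\delta(x)+w)\rceil$ rounds, agent $m\le k$ can run $\gtrsim\tau/(d_m+w)$ probes. Give each probe the weight $\min\{v,s\}$. The total weight is

$$\gtrsim\tau\sum_{m\le k}\min\Big\{\frac1w,\frac s{d_m+w}\Big\}\ge\tau s\rho.$$

Form tests greedily, closing each as soon as its weight reaches $s$. Each test has weight below $2s$, so some $\tau=O(N/\rho+\delta(x)+w)$ yields $N$ tests. In each test, the probes other than the last have total strength below $s$ and occupy $O(sw)$ slots. The last occupies $O(\delta(x)+w)$ slots. Since $\delta(x)+w\le2d$, the stated length follows.

*Case $w>d$.* Use $\lceil s\rceil$ probes per test, which is $O(sw)$ slots, and spread all pieces evenly over the pool. This takes $O(Nsw/k+n)$ rounds. We have $k/(sw)\ge\rho$ and $n\lesssim\min\{w,d\log(2+w/d)\}$, as required. ∎

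### A.3 Proof of Lemma 3

Suppose the agent plays $c$ in the first round of a reading. Then $U$ has mean $\mu_c$ and $V$ has mean $\epsilon_m^n\mu_c+(1-\epsilon_m^n)\mu_a$, so $Z$ has mean $\mu_a$. This remains true given the agent's earlier readings and the readings of other agents, because the requests of the stage are fixed.

Also $|Z|\le(1-e^{-1/r})^{-1}\le2r$. The Azuma–Hoeffding inequality bounds the error probability by $2\exp(-200r^3/(4r)^2)\le2^{-10r}$.

The $N$ estimates need at most $100\cdot2^{-j}M/r$ readings. Each of the $\lceil M/2\rceil$ agents therefore takes at most 200 readings. Each reading lasts $\lceil d/r\rceil+1\le3d$ rounds, which gives both scheduling claims. ∎

## APPENDIX B. MISSING PROOFS

Define the *cost* of a slot as the gap of the arm **sent** in it.

**Proposition 1.** *For every policy, $R_T\le\mathbb E\sum_{m,t}\Delta_{a_t^{(m)}}+D$.*

*Proof.* The request of round $t$ is the last one received by agent $m$ at round $t+u$ with probability $(1-\epsilon_m)\epsilon_m^u$. This event is independent of $a_t^{(m)}$, and the probabilities sum to 1 over $u\ge0$. The initial arm is kept for $\sum_{t=1}^T\epsilon_m^t\le\min\{d_m,T\}$ rounds in expectation. ∎

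It therefore suffices to bound expected costs, and we may let the algorithms continue past round $T$. If $d\ge T$, both upper bounds follow from $R_T\le MT\le2D$. In B.1 and B.2 we assume $d<T$, so that $Md\le2D$.

### B.1 Proof of Theorem 1

**Step A: Select.** We claim that $b=\text{Select}(A,i,r)$ satisfies

$$\mathbb E\Delta_b\le\frac2{|A|}\sum_{a\in A}\Delta_a,\qquad\text{and}\quad\mathbb P(\Delta_b>4\gamma_i)\le2^{-8r}\ \text{ if }a^*\in A.\tag{6}$$

Let $\mathcal G$ be the event that the measurements giving the $Y_a$ are sound and the one giving $\hat\mu_c$ is accurate. Then $\mathbb P(\mathcal G^c)\le2^{-3rL}+2^{-10r|A|}\le1/|A|$.

On $\mathcal G$, either $b=c$ or $\mu_b\ge Y_b-\gamma_i\ge\hat\mu_c+\gamma_i\ge\mu_c$. Hence $\mathbb E\Delta_b\le\mathbb E\Delta_c+\max_{a\in A}\Delta_a/|A|$, which proves the first claim.

Suppose that $\mathcal G$ holds and the measurement of $a^*$ is accurate. Since $L\ge3$, this fails with probability at most $2^{-9r}+2\cdot2^{-10r}\le2^{-8r}$. If $\Delta_c\le4\gamma_i$, then $\Delta_b\le4\gamma_i$. Otherwise $Y_{a^*}\ge\mu_{a^*}-\gamma_i>\hat\mu_c+2\gamma_i$. A maximizer is then returned, and $\mu_b\ge Y_{a^*}-\gamma_i\ge\mu_{a^*}-2\gamma_i$.

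**Step B: the optimal arm survives.** By (2), $2^j\le w_j\le2^{j+2}d$. Batch $j$ occupies at least $2^j$ slots, so only the batches $j\le\lceil\log(MT)\rceil$ matter. There are at most $L$ of them.

By soundness, $a^*$ is removed in one of these batches with probability at most $L2^{-4L}\le1/(MT)$. This event contributes at most 1 to the expected cost of the first $T$ rounds. We may thus count batch $j$ only when $a^*\in A_j$.

**Step C: the cost of a batch.** Put

$$G_j=\mathbb E\Big[\mathbf 1\{a^*\in A_j\}\sum_{a\in A_j}\Delta_a\Big].$$

By Lemma 2, a level-$i$ test occupies $O(B_i)$ slots. Since $(j+1)B_{\lfloor j/2\rfloor}\lesssim B_j$, the tests of batch $j$ send each active arm $O(B_j)$ times. In addition, they send each of the three reference arms $O(|A_j|B_j)$ times. Two of these arms are uniform on $A_j$, and the third satisfies (6). So the tests cost $O(B_jG_j)$ in expectation.

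By Lemma 2 and $w_j\le2^{j+2}d$, the whole batch has $O(|A_j|B_j+(j+1)Md)$ slots. For $j\ge1$, (6) and $A_j\subseteq A_{j-1}$ give

$$\mathbb E\big[\mathbf 1\{a^*\in A_j\}|A_j|\Delta_{f_j}\big]\le2G_{j-1},$$
$$\mathbb E\big[\mathbf 1\{a^*\in A_j\}\Delta_{f_j}\big]\le4\gamma_{\lfloor(j-1)/2\rfloor}+2^{-8j}\lesssim2^{-j/4}.$$

The filler of batch 0 costs $O(B_0G_0+Md)$. The total expected cost is therefore $O(\sum_jB_jG_j+Md)$.

**Step D: elimination.** For $\Delta_a>0$, let $j_a\ge1$ be the least $j$ with $8\gamma_j<\Delta_a$. Then $w_{j_a-1}\le64/\Delta_a^2$, so $B_{j_a}\le128H(L/\Delta_a^2)$.

Let $j\ge j_a$ and suppose $a,a^*\in A_j$. With probability at least $3/4$, we have $\Delta_{b_j}\le4\gamma_j$ and the measurement of $a$ in step 3 is accurate. Then $\mu_{b_j}-\mu_a>4\gamma_j$, and $a$ is removed. Hence

$$\sum_jB_j\,\mathbb P(a,a^*\in A_j)\le\sum_jB_j4^{-\max\{0,j-j_a\}}\le4B_{j_a}.$$

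Multiplying by $\Delta_a$ and summing over $a$ proves the first inequality of the theorem. The second follows from (2). ∎

*Proof of Remark 1.* Use Type I probes whenever $w\le d$, regardless of $\ell$. For Types I and III, the proof of Lemma 1 needs only upper bounds on the delivery times.

Put $B_j=2^jLH(1)$ and define $w_j$ by $LH(w_j)=B_j$. Let a level-$j$ test consist of $\lceil L\rceil$ probes on $P(w_j)$. Applying Lemma 2 with $s=1$ to the individual probes gives the slot counts of Step C. Steps A–D then hold as written, now with $B_{j_a}\le128LH(\Delta_a^{-2})$. ∎

### B.2 Proof of Theorem 2

If $J=0$, then $\Psi=MT$ and there is nothing to prove, so assume $J\ge1$. Since $R_T\le MT$, it suffices to bound the expected cost by $O(\Psi+Md+M\Gamma)$. Put $h=\Psi/K$ and $\psi_i=2^{-i}H_i$.

**Step A: numerical facts.** For $i<J$, the definition of $\Psi$ gives $\psi_i\le h$. By (2), $\psi_J\le2\psi_{J-1}$. Together with the definition of $J$, this yields

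$$2^i\le\psi_i\le2h\quad(i\le J),\qquad2^{-J}MT\le\Psi.\tag{7}$$

Using $\psi_i\le2h$ for $i<\lambda$, and $\psi_i\le2^{1-i}d+2^{i+1}$ for $i\ge\lambda$, we get

$$\sum_{i\le J}\psi_i\lesssim\lambda h+Md/K.\tag{8}$$

We also claim that

$$\sum_{i\le J}2^{-i}(\delta_i+4^i)\lesssim h.\tag{9}$$

The terms $2^i$ are handled by (7). For the rest, let $\eta_i=2^{-i}\delta_i/h$. By (3) and (7), $\eta_i\le4$, and for $i<i'\le J$,

$$\eta_{i'}\le\frac{4\cdot2^{-i'}H_i}{h}\Big(1+\frac{4^{i'}}{\delta_i}\Big)\le8\cdot2^{i-i'}+\frac{16\cdot2^{i'-J}}{\eta_i}.$$

Fix $u\in(0,4]$ and let $i$ be the first index with $\eta_i\ge u$, if there is one. Any later index $i'$ with $\eta_{i'}\ge u$ satisfies $i'-i\le\log(16/u)$ or $J-i'\le\log(32/u^2)$. So only $O(\log(8/u))$ indices have $\eta_i\ge u$. Integrating over $u$ gives $\sum_i\eta_i=O(1)$, which proves (9).

We will also use the following facts about the parameters:

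- $r_t=2^{r_{t-1}}$ for $1\le t\le S$, so $r_t\ge2^t$ for $t\le S$.
- A screening stage that uses tests has $K_t\lesssim K/r_t^6$. For $t\ge1$ this holds because $\Lambda^6\lesssim K$. For $t=0$, using tests forces $r_0=1$.
- There are $O(K/\Lambda^6)$ finalists, because $\Lambda^{12}\lesssim K$.
- $1\le\lambda\le2\Lambda$.

**Step B: the filter.** In epoch $j$, define the *excess* $\xi_a=\max\{0,\mu_{b_j}-\mu_a\}$, so that $\Delta_a\le\Delta_{b_j}+\xi_a$. Let $F_i$ be the set entering filter stage $i$, and let $F_{j+1}=F$ be the output. Conditionally on the history before the filter,

$$\mathbb E\big[\xi_a^2\mathbf 1\{a\in F_i\}\big]\le64\cdot4^{-i},\qquad\mathbb E\big[\xi_a\mathbf 1\{a\in F_i\}\big]\le8\cdot2^{-i}.\tag{10}$$

The first bound is clear if $\xi_a\le8\cdot2^{-i}$. Otherwise choose $i'<i$ with $4\cdot2^{-i'}<\xi_a\le8\cdot2^{-i'}$. By Lemma 1, arm $a$ survives stage $i'$ with probability at most $2^{-10(j-i'+1)}\le4^{i'-i}$, which gives the bound. The second bound follows by Jensen's inequality.

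**Step C: the leader.** Let $\bar k=\lceil K/\Lambda^6\rceil$. Let $g_j$ be the $\bar k$-th smallest gap among the arms alive after step 1 of epoch $j$, with $g_j=\infty$ if fewer than $\bar k$ are alive. Set $g_j'=g_j$ if $g_j\le2^{1-j}$, and $g_j'=0$ otherwise.

The sequence $g_j$ is nondecreasing. Considering the last $j$ with $g_j\le2^{1-j}$ shows that $\sum_j2^jg_j'\le4$ on every sample path.

Condition on the history before the filter, and suppose $a^*$ is alive. We show that some finalist has gap at most $g_j'$, except with probability at most $0.08$. By Lemma 1, any alive arm with $\mu_a\ge\mu_{b_j}$ passes the filter except with probability $\sum_{r\ge1}2^{-10r}\le2^{-9}$.

*Case $g_j\le2^{1-j}$.* If $\Delta_{b_j}\le g_j$, the leader is such a finalist. Otherwise, except with probability $e^{-8}$, some random draw is among the $\bar k$ best alive arms. The draws are independent of the filter, so the first such draw lies in $F$ except with probability $2^{-9}$.

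*Case $g_j>2^{1-j}$.* We follow $a^*$ through the screening. Call an estimate *wrong* if its error exceeds $2^{-j}$. In stage $t$, each estimate is wrong with probability at most $2^{-10r_t}$. By Markov's inequality and $r_{t+1}\le2^{r_t}$, fewer than $K/r_{t+1}^6$ estimates are wrong, except with probability $2^{-4r_t}$.

Suppose this holds and the estimate of $a^*$ is not wrong. Any arm estimated at least as high as $a^*$ then has a wrong estimate or a gap of at most $2^{1-j}$. There are fewer than $K/r_{t+1}^6+\bar k\le K_{t+1}$ such arms, so $a^*$ is kept. The total failure probability is at most $2^{-9}+\sum_{r\ge1}(2^{-10r}+2^{-4r})<0.08$.

We now turn to the final stage. All its measurements are accurate, except with conditional probability $K2^{-10\Lambda}\le K^{-9}$. If they are, $b_{j+1}$ is within $2^{1-j}/\lambda$ of the best finalist, which is at least as good as $b_j$. In any case $\Delta_{b_{j+1}}\le\Delta_{b_j}+\sum_{a\in F}\xi_a$.

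By soundness, the probability that $a^*$ is ever purged is at most $(J+1)2^{-4(J+1)}\le2^{-3(J+1)}$. Combining these facts with (10) gives

$$\mathbb E\Delta_{b_{j+1}}\le\tfrac18\mathbb E\Delta_{b_j}+\mathbb Eg_j'+O(2^{-j}/\lambda)+2^{-3(J+1)}.$$

Thus $z_j=2^j\,\mathbb E\Delta_{b_j}$ satisfies $z_0\le1$ and $z_{j+1}\le z_j/4+u_j+O(1/\lambda)$, where $u_j\ge0$ and $\sum_{j\le J}u_j\le9$. Unrolling the recursion, for $0\le j\le J+1$,

$$z_j\le y_j+O(1/\lambda),\qquad\text{where } y_j\ge0\text{ and }\sum_jy_j=O(1).\tag{11}$$

In particular $z_j=O(1)$. By (7), the rounds after epoch $J$ cost $O(\Psi)$.

**Step D: charging $\Delta_{b_j}$ to every slot of epoch $j$.** Define

$$\phi_j=\sum_{i\le j}(j-i+1)2^{-(j-i)/2}\psi_{\pi(i,j)},$$

so that $2^j\phi_j\ge H_j\ge1$. We claim that the number of slots in epoch $j$ is always

$$O\big(K2^j\phi_j+(j+1)^2Md+M\Gamma\big).\tag{12}$$

We check each step with Lemmas 2 and 3.

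*Purge.* When it runs, (3) gives $H((J+1)^7)\le4H_0$, and $(J+1)^6\le\delta_0\le d$. Each test occupies $O(H_0)$ slots, and the stage has $O(KH_0+Md)$ slots.

*Filter.* With $\pi=\pi(i,j)$, stage $i$ has $O(K(j-i+1)4^{i-\pi}H_\pi+(j+1)Md)$ slots. Moreover, $4^{i-\pi}H_\pi\le2^j2^{-(j-i)/2}\psi_\pi$.

*Screening with tests.* Stage $t$ has $O(KH_j/r_t^5+M\min\{H_j,(j+1)d\})$ slots. Such a stage requires $M<8^jr_t^4K_t\lesssim8^j4^{-t}K$, so there are $O(j+1+K/M)$ of them. Their total is $O(KH_j+(j+1)^2Md)$.

*Screening with quick estimates.* These stages have $O(Md+MS)$ slots in total. To bound $S$, we use

$$\log^*(2^x)=1+\log^*x,\qquad\log^*(2x)\le1+\log^*x\qquad(x>0).\tag{13}$$

If $S\ge1$, then $r_0<\Lambda$, so $M/K\le2^{3j+4}r_0^4$. Hence $\log^*(M/K)\le\log^*r_0+O(j+1)$. Also

$$S+\log^*r_0=\log^*r_S\le\log^*K\le\log^*M+O(1+K/M).$$

It follows that $MS\lesssim M\Gamma+(j+1)M+K$.

*Final.* This stage has $O(KH_j+Md\log(2+\lambda^24^j/d))$ slots. The second term is $O((j+1)Md+M\lambda^2)$, and $M\lambda^2\lesssim M+K$.

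This proves (12). By (7), $\phi_j\lesssim h$. For fixed $j-i$, each value of $\pi(i,j)$ arises at most $j-i+1$ times, so $\sum_{j\le J}\phi_j\lesssim\sum_{i\le J}\psi_i$. By (8) and (11), the total expected charge is at most a constant times

$$K\sum_jz_j\phi_j+Md+M\Gamma\ \lesssim\ Kh+\frac K\lambda\Big(\lambda h+\frac{Md}K\Big)+Md+M\Gamma\ \lesssim\ \Psi+Md+M\Gamma.$$

**Step E: the excess.** It remains to charge $\xi_a$ to each slot in which $a$ is sent. The leader has zero excess.

*Quick estimates.* By Lemma 3, these occupy $O(Md)$ slots over all stages and epochs, and $\xi_a\le1$.

*Other screening stages and the final.* By Cauchy–Schwarz and (10), any subset of $F$ with at most $k$ arms, however chosen, has expected total excess $O(2^{-j}\sqrt{kK})$.

Screening stage $t$ spends $O(r_t(\delta_j+4^j))$ slots on each of $O(K/r_t^6)$ arms. Its expected excess is therefore $O(r_t^{-2}K2^{-j}(\delta_j+4^j))$. The final spends $O(\Lambda^3(\delta_j+4^j))$ slots on each of $O(K/\Lambda^6)$ arms, for an expected excess of $O(K2^{-j}(\delta_j+4^j))$. By (9), the sum over stages and epochs is $O(\Psi)$.

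*Filter.* By Lemma 2 and (10), the expected excess is at most a constant times

$$K\sum_{i\le j\le J}(j-i+1)\,2^{-i}\big(4^i+\delta_{\pi(i,j)}\big).$$

The terms with $4^i$ sum to $O(K2^J)=O(\Psi)$. When $\pi=\pi(i,j)\ge1$, we have $2^{-i}\delta_\pi=2^{-\lfloor(j-i)/2\rfloor}2^{-\pi}\delta_\pi$, and the pair $(j-i,\pi)$ determines $(i,j)$. By (9), these terms also sum to $O(\Psi)$.

Only the terms with $\delta_0$, and the purge, remain. If $\delta_0<(J+1)^7$, there is no purge, and these terms sum to $O(K(J+1)^9)=O(K2^J)=O(\Psi)$.

Otherwise we bound them directly. In epoch $j$, they and the purge together account for $O((j+1)^2H_0)=O((j+1)^2h)$ slots per alive arm. Let

$$p_j=\Delta_a\,\mathbb P(a\text{ is alive when epoch }j\text{ begins}).$$

Since $\xi_a\le\Delta_a$, it suffices to show that $\sum_{j\le J}(j+1)^2p_j=O(1)$ for each $a$.

This is immediate if $\Delta_a\le8(J+1)^{-3}$. For a larger gap, the purge removes $a$ whenever $\Delta_{b_j}<\Delta_a/2$ and its measurement is accurate. Markov's inequality then gives

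$$p_{j+1}\le2^{-10}p_j+2\,\mathbb E\Delta_{b_j}.$$

By (11), $p_j=O(2^{-j})$, so the sum is bounded. Adding Steps C, D and E completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\bar R$ be the average regret and let $\mathbb P_a$ be the law of the full trajectory under $\nu_a$. Let $\mathbb P_0$ be its law when all arms are Bernoulli$(1/2)$. Write $N_t(a)$ for the number of plays of $a$ in the first $t$ rounds.

**Step A: the term $D$.** Choose the best arm uniformly at random. The arm played by agent $m$ in round 1 is independent of this choice. Independently of both, rounds $2,\dots,t$ are all erased with probability $\epsilon_m^{t-1}$. Hence

$$\bar R\ge\frac\Delta2\sum_m\sum_{t=1}^T\epsilon_m^{t-1}\ge\frac\Delta2\sum_md_m(1-e^{-T/d_m})\gtrsim\Delta D.$$

**Step B: the search term.** Let $w=\Delta^{-2}$, and fix an integer $\tau\le T$ and a set $\mathcal S$ of agents. Let $E_a$ be the event that $N_\tau(a)\le M\tau/2$ and that no agent of $\mathcal S$ plays $a$ by round $\tau$.

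At most one arm violates the first condition. Agent $m$ plays at most $1+\tau/d_m$ distinct arms in expectation. Therefore

$$\frac1K\sum_a\mathbb P_0(E_a)\ge\frac12-\frac{|\mathcal S|+\tau\sum_{m\in\mathcal S}1/d_m}{K}.$$

Let $\mathbb Q_a$ be the law in which arm $a$ has mean $1/2+\Delta$ for agents outside $\mathcal S$, and all other rewards have mean $1/2$. The likelihoods under $\mathbb P_a$ and $\mathbb Q_a$ of the first $\tau$ rounds agree on $E_a$, so $\mathbb P_a(E_a)=\mathbb Q_a(E_a)$.

By the chain rule, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb Q_a)$ over these rounds is at most $4\Delta^2$ times the $\mathbb P_0$-expected number of plays of $a$ outside $\mathcal S$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_a\mathbb P_a(E_a)\ge\frac12-\frac{|\mathcal S|+\tau\sum_{m\in\mathcal S}1/d_m}K-\sqrt{\frac{2\tau(M-|\mathcal S|)}{Kw}}.\tag{14}$$

*Case $M\le K/8$.* Take $\mathcal S=\{m:d_m>w\}$ and $\tau=\min\{T,\lfloor KH(w)/(256M)\rfloor\}$. Both $\sum_{m\in\mathcal S}1/d_m$ and $(M-|\mathcal S|)/w$ are at most $2M/H(w)$. The right side of (14) is then at least $\frac12-\frac18-\frac1{128}-\frac18>\frac15$.

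*Case $M>K/8$.* Take $\mathcal S=\emptyset$ and $\tau=\min\{T,\lfloor Kw/(128M)\rfloor\}$. The right side of (14) is at least $3/8$. In this case (2) gives $KH(w)\le2Kw+16Md$.

In both cases $\bar R\ge\Delta M\tau/10$ and $\min\{MT,KH(w)\}\lesssim M\tau+D$. Together with Step A, this proves the first claim.

**Step C: the iterated logarithm.** Let $\Delta=1/4$. If $\Gamma<4$, Step A suffices because $D\ge M$. Otherwise put $\tau=\min\{T,\lfloor\Gamma/4\rfloor\}$ and $\theta=\max\{1,M/K\}$, and define

$$x_0=0,\qquad x_{t+1}=4\tau^2\theta\,2^{x_t}.$$

For $t<\tau$, the event $C_{a,t}=\{N_t(a)\le x_t,\ N_{t+1}(a)>x_{t+1}\}$ is determined before the rewards of round $t+1$ are drawn. On this event, the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ up to that point is at most $2^{x_t}$. At most $M\tau/x_{t+1}$ arms can have $N_{t+1}(a)>x_{t+1}$. Thus

$$\frac1K\sum_a\mathbb P_a(C_{a,t})\le\frac{2^{x_t}M\tau}{Kx_{t+1}}\le\frac1{4\tau}.$$

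Summing over $t$, the best arm is played at most $x_\tau$ times by round $\tau$, with average probability at least $3/4$.

Finally, $x_1\le2^{2\tau}\theta$, and $x_{t+1}\le2^{2x_t}$ for $t\ge1$. By (13),

$$\log^*(2x_\tau)\le\log^*\theta+4\tau-1<\log^*M.$$

So $x_\tau<M/2$, and $\bar R\ge\frac14\cdot\frac34\cdot\frac{M\tau}2\gtrsim M\min\{T,\Gamma\}$. ∎

## REFERENCES

[1] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-agent bandit learning through heterogeneous action erasure channels," *AISTATS*, 2024. arXiv:2312.14259.

[2] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Learning for bandits under action erasures," arXiv:2406.18072. See also "Multi-arm bandits over action erasure channels," *ISIT*, 2023.

[3] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" *ISIT*, 2025. arXiv:2504.20894.

[4] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Fundamental limits of learning under erasure-constrained communication channels," *IEEE J. Sel. Areas Inf. Theory*, 2026.

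[5] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," *ISIT*, 2024.

[6] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[7] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[8] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," *ICML*, 2013.

[9] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[10] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," *COLT*, 2017.

[11] T. Jin, J. Shi, X. Xiao, and E. Chen, "Efficient pure exploration in adaptive round model," *NeurIPS*, 2019.

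[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
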